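# LINES, RECTANGLES AND CROSSES: SAFE CLOCK SKEW IN ALTERNATING PROJECTION NEURAL NETWORKS WITHOUT SELF DELAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which fixed patterns of interconnect delays allow a linear alternating projection neural network (APNN) to converge for every library that meets the usual rank condition. Such patterns are called safe. We assume that the self loop of each neuron has no delay and that every other loop has positive delay. Up to relabeling, scaling and retiming, all but finitely many safe patterns then belong to three explicit families: lines, rectangles and crosses. The crosses include the Gauss-Seidel iteration. There are no exceptions if the network has at least 50 floating neurons, if the delays are symmetric, or if they obey the triangle inequality. For three floating neurons there are exactly three exceptions. The same classification applies to the solution of positive definite linear systems by Jacobi relaxation with fixed delays.

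## 1. INTRODUCTION

The APNN of Marks, Oh, Atlas and Ritcey [1] restores a library vector from some of its elements. Those authors also consider clock skew, in which each interconnect has its own fixed delay. They show that a skewed network that settles will settle at the correct vector. That it settles is assumed.

Delays are fixed when a network is built, while the library is learned afterwards. It is therefore natural to ask which delay patterns work for *every* library.

The closest earlier work is that of Oh, Atlas, Marks and Park [2], who give sufficient conditions for stability under skew by means of norm bounds. The classical necessary and sufficient conditions fix the matrix and vary the delays. They are due to Chazan and Miranker for time varying delays [3], and to Hale and Silkowski for constant delays [4]. In the other direction, the Ostrowski-Reich theorem [5] shows that one pattern, Gauss-Seidel, works for all positive definite matrices. The Householder-John theorem [6] extends this to certain other splittings.

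More recent results treat random update orders with restricted delay or step size [7,8], patterns of fresh and stale values with small step size [9], and the effect of fixed delays on the spectral radius [10]. We know of no earlier characterization of the patterns that work for all positive definite matrices.

For linear networks with no self delay and no other instantaneous loop, we establish the following:

(a) With 50 or more floating neurons, a pattern is safe if and only if it is a line or a cross.

(b) Over all network sizes, the only other safe patterns are the rectangles and, up to equivalence, finitely many exceptions. No exception has symmetric delays or obeys the triangle inequality.

(c) The safe patterns on three neurons can be listed completely. They are governed by an integrality condition of the kind that governs root systems.

We do not list the exceptions having 4 to 49 neurons, and we do not claim that 50 is the least possible bound.

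Section 2 gives the model and Section 3 the three families. Their convergence is proved in Section 4. The converse theorems are stated in Section 5 and applied in Section 6. The longer proofs are in the appendices.

## 2. THE APNN WITH CLOCK SKEW

Let $F$ be the library matrix and $T=F(F^TF)^{-1}F^T$ the interconnect matrix. Let $F_P$ consist of the rows of $F$ at the clamped neurons, and let $T_4$ be the block of $T$ joining the $Q$ floating neurons. If $F_P$ has full column rank, then $A=I-T_4$ is positive definite [1, Appendix A].

Let $\tau_{kp}\ge0$ be the delay from floating neuron $p$ to floating neuron $k$. Let $x_k(t)$ be the state of neuron $k$ minus its library value. Once the clamped signals have arrived, the skewed iteration of [1] is $x_k(t)=\sum_p (T_4)_{kp}\,x_p(t-\tau_{kp})$. We assume throughout that

* $\tau_{kk}=0$, as when delay is proportional to physical separation, and
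* every loop through two or more distinct neurons has positive total delay.

The iteration then becomes

$$\sum_{p=1}^Q a_{kp}\,x_p(t-\tau_{kp})=0,\qquad t\ge 0. \tag{1}$$

This is also the error equation of Jacobi relaxation with fixed delays. By the second assumption, its instantaneous part is triangular in a suitable ordering of the neurons. A history therefore determines a unique solution.

Every real symmetric positive definite $A$ occurs, up to a scale factor that does not affect (1). Indeed, if $A\le I$, we can stack $F_P=A^{1/2}$ on top of $(I-A)^{1/2}$ to form $F$. We accordingly call $\tau$ *safe* if $x(t)\to0$ for every such $A$ and every bounded history. Block diagonal choices of $A$ show that a safe pattern is safe on each subset of its neurons.

### The Characteristic Function

With $\circ$ denoting the entrywise product, define

$$Z(s)=[e^{-s\tau_{kp}}],\qquad M(s)=A\circ Z(s),\qquad \Delta_A(s)=\det M(s).$$

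Then $\Delta_A$ is a finite sum of exponentials with constant term $\prod a_{kk}$. It depends on $\tau$ only through the loop delays. The following standard facts are proved in Appendix A.

**Lemma 1:**

(a) If $\tau$ is safe and $A$ is positive semidefinite with positive diagonal, then $\Delta_A$ has no zero in $\operatorname{Re}s>0$.

(b) If $\inf_{\operatorname{Re}s\ge0}|\Delta_A(s)|>0$ for each positive definite $A$, then $\tau$ is safe and convergence is exponential.

(c) Suppose all loop delays are integers, so that $\Delta_A$ is a polynomial in $z=e^{-s}$. The hypothesis of (b) holds if, for each positive definite $A$, this polynomial has no zero on $|z|=1$.

### Example

Place three neurons at the corners of an equilateral triangle, with unit delays. Let $A$ have unit diagonal and all other entries equal to $0.9$. Equal errors then obey $x(t)=-1.8\,x(t-1)$. The pattern is not safe.

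### Round Trips and Twists

*Retiming* replaces $\tau_{kp}$ by $\tau_{kp}+u_k-u_p$ and preserves all loop delays. Two patterns are *equivalent* if they differ by retiming, relabeling and a change of time unit. Define the *round trip* and the *twist* by

$$m_{kp}=\tau_{kp}+\tau_{pk},\qquad w(k,p,q)=(\tau_{kp}+\tau_{pq}+\tau_{qk})-(\tau_{pk}+\tau_{qp}+\tau_{kq}).$$

The two loops through a triple have delays $\frac12(m_{kp}+m_{pq}+m_{qk}\pm w)$. The triple is *twisted* if $w\neq0$. For any fourth neuron $x$,

$$w(k,p,q)=w(k,p,x)+w(p,q,x)+w(q,k,x). \tag{2}$$

Retiming with $u_k=-\tau_{k1}$ replaces $\tau_{kp}$ by

$$(\tau_{1k}+\tau_{kp}+\tau_{p1})-m_{1k}. \tag{3}$$

Thus $m$ and $w$ determine the pattern up to retiming. Also, each loop delay is an integer combination of the delays of two and three neuron loops on the same neurons. The numbers (3) may be negative, but they can still be used to compute $\Delta_A$.

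## 3. LINES, RECTANGLES AND CROSSES

Each name below also applies to all equivalent patterns.

A *line* has $\tau_{kp}=|u_k-u_p|$ for distinct real numbers $u_k$.

A *rectangle* has four neurons at the corners of a rectangle. Each delay is the shortest distance along the sides.

A *cross* consists of *rim* neurons and at most one *hub*, subject to three conditions:

1. The round trip between the hub and each rim neuron is 1.
2. The round trip between two rim neurons is 2, except on a collection of disjoint pairs, where it is 4.
3. All loop delays are integers, and those of loops within the rim are even.

The name refers to the points $0,\pm e_1,\pm e_2,\ldots$ on the coordinate axes, whose squared distances are these round trips.

Gauss-Seidel has $\tau_{kp}=0$ for $p\le k$ and $\tau_{kp}=1$ for $p>k$. With its delays doubled, it is a cross without a hub. We can add a hub that reads every rim neuron with delay 1 and is read by each with delay 0.

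## 4. CONVERGENCE PROOFS

**Theorem 1:** Lines, rectangles and crosses are safe, and convergence is exponential.

We use positivity of a Hermitian part, after a diagonal multiplier if needed. This is the passivity method of circuit theory, applied to neural hardware in [11]. Recall from Schur's product theorem that $A\circ C\ge\lambda_{\min}(A)I$ if $C$ is positive semidefinite with unit diagonal.

### Lines

For $s=\sigma+i\omega$ with $\sigma\ge0$, the Hermitian part of $M$ is $A\circ C$, where

$$c_{kp}=e^{-\sigma|u_k-u_p|}\cos\omega(u_k-u_p).$$

Both factors are positive semidefinite kernels. Hence $|\Delta_A|\ge\lambda_{\min}(A)^Q$, and Lemma 1(b) applies.

### Rectangles

Here

$$Z=\begin{bmatrix}1&z_1\\z_1&1\end{bmatrix}\otimes\begin{bmatrix}1&z_2\\z_2&1\end{bmatrix},\qquad |z_1|,|z_2|\le1.$$

Thus $M=\frac14\sum(1\pm z_1)(1\pm z_2)D_{\pm\pm}AD_{\pm\pm}$ for four diagonal sign matrices $D_{\pm\pm}$. For $v\ne0$, it follows that

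$$v^*Mv=(U+V)+z_1(U-V),$$

where $U$ and $V$ are combinations of $1+z_2$ and $1-z_2$ with positive coefficients. Since $\operatorname{Re}[(1+z_2)(1-\bar z_2)]=1-|z_2|^2\ge0$, we have $\operatorname{Re}U\bar V>0$. Hence $|U+V|>|U-V|$, and $M$ is nonsingular on the whole closed bidisc. Compactness gives the bound required by Lemma 1(b).

### Crosses

Apply (3) with neuron 1 in the rim. All delays are now integers, and those within the rim are even. By Lemma 1(c), we need only consider $|z|=1$.

At $z=1$, we have $M=A$. At $z=-1$, the entries of $M$ joining the hub to the rim are antisymmetric. The symmetric part of $M$ then consists of the hub and rim blocks of $A$, and is positive definite.

For $z\ne\pm1$, let $d=1/(1-z^2)$, so that $\bar d=-z^2d$. Let $D$ be diagonal, with $d_k=d$ on the rim and $d_k=zd$ at the hub. Then $DM+(DM)^*=A\circ G$, where

$$g_{kp}=z^{\tau_{kp}}\,(d_k+\bar d_p\,z^{-m_{kp}}).$$

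The hub row and column of $G$ vanish. On the rim, $G$ has unit diagonal, zeros where $m_{kp}=2$, and entries of modulus one where $m_{kp}=4$. These last pairs are disjoint, so the rim block is positive semidefinite.

If $Mv=0$, then $v^*(A\circ G)v=0$, and so $v$ vanishes on the rim. The hub equation then gives $v=0$. This proves Theorem 1. ∎

## 5. CLASSIFICATION OF SAFE PATTERNS

### Geometrical Interpretation

**Lemma 2:** If $\tau$ is safe, there are distinct points $\xi_k$ in a Euclidean space with $m_{kp}=\|\xi_k-\xi_p\|^2$.

The proof is in Appendix A. These points are not the physical locations of the neurons. For example, any three neurons of a line give a right triangle.

### Three Neurons

**Theorem 2:** A pattern on three neurons is safe if and only if, after relabeling and scaling, it appears in Table 1.

| Round trips | Absolute twist |
|---|---|
| $\alpha,\ \beta,\ \alpha+\beta$, for any $\alpha,\beta>0$ | 0 |
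| 1, 1, 1 | 1 |
| 1, 1, 2 | 2 |
| 1, 1, 3 | 1 or 3 |
| 1, 1, 4 | 0, 2 or 4 |
| 1, 2, 5 | 2 |

*Table 1. The safe triples.*

The proof is in Appendix B. Call a safe pattern *exceptional* if it is not a line, rectangle or cross. The exceptional triples are the three with round trips $(1,1,3)$ or $(1,2,5)$.

### Larger Networks

**Theorem 3:** Under the assumptions of Section 2, a safe pattern is a line, rectangle or cross in each of the following cases:

(a) No triple is twisted. This includes all symmetric patterns.

(b) $\tau_{kq}\le\tau_{kp}+\tau_{pq}$ for all $k,p,q$.

(c) $Q\ge50$.

Moreover, the exceptional patterns of all sizes fall into finitely many equivalence classes.

The proof is in Appendix C. By (2), a single twisted triple constrains every other neuron. Table 1 and Lemma 2 then leave few places to put it.

## 6. TWO APPLICATIONS

### Delay Proportional to Separation

**Corollary 1:** Let the floating neurons occupy distinct points in Euclidean space, with delays proportional to distance. The pattern is safe if and only if the points are collinear.

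*Proof:* No triple is twisted, and $(1,1,4)$ violates the triangle inequality. In a safe pattern, every triple is therefore in the first row of Table 1, and is physically collinear. The converse is Theorem 1. ∎

### Between Jacobi and Gauss-Seidel

Suppose each delay is 0 (fresh) or 1 (stale), as in [9]. Call a pair *mutually stale* if both of its delays are 1.

**Corollary 2:** Under the assumptions of Section 2, such a pattern is safe if and only if its mutually stale pairs are disjoint.

*Proof:* Two overlapping pairs give either round trips $(2,2,1)$, or round trips $(2,2,2)$ with no twist. Neither is in Table 1. If the pairs are disjoint, doubling the delays gives a cross. ∎

The sufficiency in Corollary 2 can also be obtained from the Householder-John theorem.

## 7. NOTES

(a) By Theorem 2, for $Q\ge3$ the safe patterns lie in a finite union of proper linear subspaces. Almost every pattern allowed in Section 2 therefore fails for some full rank library.

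(b) Zero self delay is a real restriction. The synchronous APNN has every delay equal to one, including $\tau_{kk}$, and converges for all full rank libraries [1]. Removing its self delays gives the unsafe example of Section 2. We have not classified patterns with self delay.

(c) The saturating neurons of [1] are not treated here.

## APPENDIX A: *Properties of the Characteristic Function*

**Proof of Lemma 1:**

(a) For positive definite $A$, a zero with $\operatorname{Re}s>0$ gives a solution $e^{st}v$ whose real or imaginary part does not tend to zero. For semidefinite $A$, apply Hurwitz's theorem to $\Delta_{A+\epsilon I}$. The limit is not identically zero, since its constant term is positive.

(b) The derivative of $\Delta_A$ is bounded on $\operatorname{Re}s\ge-1$. Hence $M^{-1}$ is bounded and analytic on $\operatorname{Re}s\ge-\delta$ for some $\delta>0$.

For large $\operatorname{Re}s$, a Neumann series about the instantaneous part gives $M^{-1}=\sum_\lambda R_\lambda e^{-\lambda s}$, where $\lambda$ runs over nonnegative integer combinations of the delays. The coefficient $R_\lambda$ is the mean of $e^{\lambda s}M^{-1}$ on a vertical line. Moving the line to $\operatorname{Re}s=-\delta$ gives $\|R_\lambda\|=O(e^{-\delta\lambda})$.

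The solution is $x(t)=\sum_\lambda R_\lambda g(t-\lambda)$, where $g$ is a bounded forcing term on $[0,\max\tau_{kp}]$ that represents the history. The number of exponents $\lambda\le t$ grows at most polynomially. Thus $x$ decays exponentially.

(c) The number of zeros in $|z|<1$ is constant along the segment from $I$ to $A$, and $\Delta_I=1$. There are therefore no zeros on the closed disc. ∎

**Proof of Lemma 2:** Let $H$ be the space of real vectors with zero sum. By Schoenberg's theorem [12], a symmetric matrix with zero diagonal is a matrix of squared Euclidean distances if its quadratic form is nonpositive on $H$.

Suppose instead that $y^T\tau y>0$ for some $y\in H$. Let $\Pi$ be the orthogonal projection onto $H$, and put $v=\Pi\tau y$. Let $B$ be $vv^T/(y^Tv)$ plus the orthogonal projection onto $H\cap y^\perp$. Then $B$ is positive definite on $H$, and $By=v$.

With $J$ the all ones matrix, $A=J+\epsilon B$ is positive definite for $\epsilon>0$, and

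$$M(\epsilon\zeta)=J+\epsilon(B-\zeta\tau)+O(\epsilon^2).$$

Consequently $\epsilon^{1-Q}\Delta_A(\epsilon\zeta)$ converges locally uniformly to $Q\det\big[(B-\zeta\Pi\tau)|_H\big]$. This polynomial is nonzero at $\zeta=0$ and vanishes at $\zeta=1$. Hurwitz's theorem now contradicts Lemma 1(a). ∎

## APPENDIX B: *Proof of Theorem 2*

Write $m_1=m_{23}$, $m_2=m_{13}$ and $m_3=m_{12}$. Let $\ell,\ell'$ be the delays of the two loops through all three neurons, so that $\ell+\ell'=m_1+m_2+m_3$.

### Necessity

**Step 1: a reflection symmetry.** By Lemma 1(a),

$$E(s)=\Delta_J(s)=1+e^{-\ell s}+e^{-\ell's}-e^{-m_1s}-e^{-m_2s}-e^{-m_3s}$$

has no zero in $\operatorname{Re}s>0$. It is not constant, since $E(0)=0$. After collecting terms, let $ce^{-\Lambda s}$ be the term with the largest delay $\Lambda$. Here $c$ is a nonzero integer. Put $E^\#(s)=e^{-\Lambda s}E(-s)$. We claim that

$$c=\pm1\quad\text{and}\quad E^\#=cE. \tag{B1}$$

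This is an analogue, for real exponents, of Kronecker's theorem on integer polynomials.

First, $|E|$ is bounded away from zero on $\operatorname{Re}s\ge\epsilon$ for each $\epsilon>0$. Otherwise, a sequence of vertical translates of $E$ would converge to an exponential sum having constant term 1 and a zero with $\operatorname{Re}s\ge\epsilon$. This contradicts Hurwitz's theorem.

Thus $e^{-\Lambda s}E(\epsilon-s)/E(\epsilon+s)$ is bounded and analytic on $\operatorname{Re}s\ge0$. It has modulus one on the imaginary axis. By the Phragmén-Lindelöf principle, its modulus is at most one throughout. Letting $\epsilon\to0$ gives $|E^\#/E|\le1$ on $\operatorname{Re}s>0$. Letting $\operatorname{Re}s\to\infty$ then gives $|c|=1$.

If $E^\#\ne cE$, then $E^\#/E=c+be^{-\lambda s}(1+o(1))$ uniformly as $\operatorname{Re}s\to\infty$, for some $b\ne0$ and $\lambda>0$. Choose $\operatorname{Im}s$ so that $be^{-\lambda s}/c>0$. The modulus then exceeds one for large $\operatorname{Re}s$. This proves (B1).

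**Step 2: the case of no cancellation.** Suppose that neither $\ell$ nor $\ell'$ equals a round trip. By (B1), the reflection $\lambda\mapsto\Lambda-\lambda$ either preserves or exchanges the multisets $\{0,\ell,\ell'\}$ and $\{m_1,m_2,m_3\}$.

If it preserves them, both contain $\Lambda/2$, a contradiction. We may therefore take $(m_1,m_2,m_3)=(\Lambda,\Lambda-\ell,\Lambda-\ell')$. Summing gives $\ell+\ell'=3\Lambda/2$, and so $m_1=2(m_2+m_3)$.

Lemma 2 gives $m_1\le(\sqrt{m_2}+\sqrt{m_3})^2$. This forces $m_2=m_3$, and hence $\ell=\ell'$. The pattern is $(1,1,4)$ with no twist.

**Step 3: integrality.** In the remaining case, relabel so that $\ell=m_1$ and $\ell'=m_2+m_3$. Put $\kappa=m_1-m_2-m_3$, so that $|w|=|\kappa|$. Write $X=e^{-m_1s}$, $Y=e^{-m_2s}$ and $W=e^{-m_3s}$. For real $\beta,\gamma$ and $-1\le r\le1$, the matrix

$$A=\begin{bmatrix}1&\gamma&\beta\\ \gamma&1+\gamma^2&\beta\gamma+r\\ \beta&\beta\gamma+r&1+\beta^2\end{bmatrix} \tag{B2}$$

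is positive semidefinite. Direct expansion gives

$$\Delta_A=[1+\beta^2(1-Y)][1+\gamma^2(1-W)]+r\beta\gamma(YW-X)-r^2X. \tag{B3}$$

Take $r=1$ and $\beta=1/\eta$. Then

$$\eta^2\Delta_A=(1-Y)[1+\gamma^2(1-W)]+\eta\gamma(YW-X)+O(\eta^2).$$

At $\eta=0$ there is a simple zero at $s_0=2\pi i/m_2$. It continues to a zero $s(\eta)$ with

$$s'(0)=\frac{\gamma(X-W)}{m_2[1+\gamma^2(1-W)]},$$

where $X$ and $W$ are evaluated at $s_0$. Lemma 1(a) applies for both signs of $\eta$, so $\operatorname{Re}s'(0)=0$. Thus

$$\operatorname{Re}\,[(X-W)(1+\gamma^2-\gamma^2\bar W)]=0\quad\text{for all }\gamma\ne0.$$

Comparing coefficients gives $\operatorname{Re}X\bar W=1$, and hence $X=W$ at $s_0$. Therefore $\kappa/m_2$ is an integer. By symmetry, so is $\kappa/m_3$.

By Lemma 2, $\kappa=-2\langle\xi_2-\xi_1,\xi_3-\xi_1\rangle$. The product of these two integers is therefore at most 4, as for a pair of Cartan integers.

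If $\kappa=0$, we have the first row of Table 1. Otherwise, relabel and scale so that $m_2\ge m_3=1$. There are three possibilities:

* $m_2=j$ and $\kappa=-j$, with $j\in\{1,2,3,4\}$. The round trips are $(1,j,1)$ and $|w|=j$.
* $m_2=j$ and $\kappa=j$, with $j\in\{1,2,3,4\}$. The round trips are $(2j+1,j,1)$ and $|w|=j$.
* $m_2=1$ and $\kappa=2$. The round trips are $(4,1,1)$ and $|w|=2$. (The value $\kappa=-2$ would give $m_1=0$.)

**Step 4: two exclusions.** Only $\kappa=j=3$ and $\kappa=j=4$ are missing from Table 1. In (B3), take $r=1$, $\beta=\epsilon$ and $\gamma=2\epsilon$. Then

$$\Delta_A=1-X+\epsilon^2[(1-Y)+4(1-W)+2(YW-X)]+O(\epsilon^4).$$

Let $\theta=2\pi/(2j+1)$, and note that $\cos(j+1)\theta=\cos j\theta$. The zero near $i\theta$ has real part

$$\frac{\epsilon^2}{2j+1}\,[(1-\cos j\theta)-4(1-\cos\theta)]+O(\epsilon^4).$$

The bracket exceeds $0.39$ for $j=3$ and $1$ for $j=4$. Neither pattern is safe.

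### Sufficiency

The first row of Table 1 consists of lines. The rows $(1,1,1)$, $(1,1,2)$ and $(1,1,4)$ consist of crosses. There remain three cases, in which

$$W=z,\qquad Y=z^j,\qquad X=z^3,\ z^5,\ z\quad\text{for } j=1,2,3\text{ respectively}.$$

Every positive definite $3\times3$ matrix is diagonally congruent to (B2) with $|r|<1$: normalize $a_{11}$ and the diagonal of its Schur complement. By Lemma 1(c) and conjugate symmetry, it suffices to show that (B3) is nonzero at $z=e^{i\theta}$ for $0\le\theta\le\pi$. At $\theta=0$ it equals $1-r^2$. Put $y=|1-Y|=|YW-X|$ and $u=|1-W|$.

*Case 1: $\theta\ge\pi/3$.* Here $u\ge1$. The product in (B3) has modulus at least

$$\sqrt{(1+\beta^2y^2)(1+\gamma^2u^2)}\ \ge\ 1+|\beta\gamma|yu\ >\ r^2+|r\beta\gamma|y.$$

Hence $\Delta_A\ne0$.

*Case 2: $0<\theta<\pi/3$.* Rewrite (B3) as

$$(1-r^2)+r^2(1-X)+\beta^2\gamma^2(1-Y)(1-W)+\{\beta^2(1-Y)+\gamma^2(1-W)+r\beta\gamma(YW-X)\}.$$

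Let $L(\zeta)=\operatorname{Re}(ie^{-i\phi}\zeta)$, with $\phi=\theta,\ 3\theta/2,\ \theta/2$ for $j=1,2,3$. Then $L(1)=\sin\phi>0$, and

$$L(1-z^k)=2\sin\tfrac{k\theta}{2}\cos\left(\tfrac{k\theta}{2}-\phi\right),\qquad L\big((1-Y)(1-W)\big)=yu\sin\left(\tfrac{(j+1)\theta}{2}-\phi\right).$$

Thus $L$ is positive on $1-X$, $1-Y$ and $1-W$, and nonnegative on $(1-Y)(1-W)$. In the three cases,

$$\frac{4L(1-Y)L(1-W)}{y^2}=4\cos^2\tfrac\theta2,\qquad 2\cos\theta,\qquad \frac{4\cos\theta}{1+2\cos\theta}.$$

Each is at least one. Since $|L(YW-X)|\le y$, it follows that $L$ is nonnegative on the expression in braces. Therefore $L(\Delta_A)\ge(1-r^2)\sin\phi>0$. ∎

## APPENDIX C: *Proof of Theorem 3*

We identify the neurons with the points of Lemma 2. Their round trips, which are squared distances, will be called *sides*. Table 1 has three consequences.

**(C1)** If two sides of a triple equal $\alpha$, the third is $\alpha$, $2\alpha$, $3\alpha$ or $4\alpha$. An equilateral triple is twisted.

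**(C2)** If one side of a twisted triple is 1, the other two form one of the pairs

$$\{1,1\},\{1,2\},\{1,3\},\{1,4\},\{2,5\},\{\tfrac12,\tfrac12\},\{\tfrac12,\tfrac52\},\{\tfrac13,\tfrac13\},\{\tfrac14,\tfrac14\},\{\tfrac15,\tfrac25\}.$$

For an untwisted triple, the pair is on this list or has sum or difference 1.

**(C3)** A safe pattern with the round trips of a cross is a cross. Indeed, Table 1 gives integer loop delays on each triple, and even loop delays on each rim triple. By (3), the same is true of longer loops.

### Part (a): No Twist

Every triple is a right triangle or is proportional to $(1,1,4)$. The latter shape is a segment with its midpoint.

Suppose first that all triples are right triangles. Then $m$ itself is a metric in which every triangle is degenerate. By Menger's theorem [13], such a metric space embeds in the real line, or consists of four points with consecutive distances $\alpha,\beta,\alpha,\beta$ and both diagonals $\alpha+\beta$. Since $\tau$ is a retiming of $m/2$, it is a line or a rectangle.

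Otherwise, scale so that some triple has $m_{ao}=m_{ob}=1$ and $m_{ab}=4$. No other point $x$ is on the line $ab$, because four collinear points always contain an unevenly spaced triple. Hence $xab$, $xoa$ and $xob$ are right triangles.

A right angle of $xab$ at $a$ would make $xob$ obtuse, and likewise with $a$ and $b$ exchanged. The right angle is therefore at $x$. This gives $m_{xo}=1$, and then $m_{xa}=m_{xb}=2$.

For two such points $x,y$, the triple $oxy$ requires $m_{xy}\in\{2,4\}$, and $axy$ requires $m_{xy}\in\{4,8\}$. Thus $x$ and $y$ are antipodal about $o$, and there are at most two such points. By (C3), the pattern is a cross with hub $o$.

### Labels

A *simplex* will mean a set of points with all sides equal. Given a simplex of $n$ points, scale its sides to 1. The *label* of another point $x$ is the list $\alpha_1,\ldots,\alpha_n$ of its sides to the simplex. By (2) and (C1), among any three vertices there are two that form a twisted triple with $x$.

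### Part (b): The Triangle Inequality

Both loops through a triple now have delay at least its largest round trip. Only the first two rows of Table 1 have this property. By part (a), we may assume that there is an equilateral triple. Take a maximal simplex containing it.

Among any three entries of a label, two equal 1. By maximality, exactly one entry of the label differs from 1, and it must be 2. If $\alpha_i=2$, call the point an *opposite* of vertex $i$.

Suppose $x$ and $y$ are opposites of the same vertex $i$, and let $l$ be another vertex. The triples $lxy$ and $ixy$ require $m_{xy}\in\{1,2\}\cap\{2,4\}$. Then $ixy$ is twisted, while $lix$, $liy$ and $lxy$ are not. This contradicts (2).

If $x$ and $y$ are opposites of different vertices $i$ and $j$, take a third vertex $l$. The same two triples now require $m_{xy}\in\{1,2\}\cap\{1,3\}$, so $m_{xy}=1$. After doubling, (C3) applies.

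### Part (c): Large Networks

Place a simplex at the points $e_i/\sqrt2$. Let $\bar\alpha$ be the mean of a label. Relative to the centroid, the projection of the point onto the affine span of the simplex has coordinates $(\bar\alpha-\alpha_i)/\sqrt2$. Its squared distance from that span is

$$h^2=\bar\alpha-\frac{n-1}{2n}-\frac12\sum_i(\alpha_i-\bar\alpha)^2. \tag{C4}$$

For $n=3$, a label contains a pair from the list in (C2). Its third entry must be compatible with both members of that pair. By (C2), the compatible values are as follows.

| Entry | Compatible values | Entry | Compatible values |
|---|---|---|---|
| 1 | 1, 2, 3, 4 | 5/2 | 1/2, 3/2, 7/2 |
| 2 or 4 | 1, 3, 5 | 1/3 | 1/3, 2/3, 4/3 |
| 3 | 1, 2, 4 | 1/4 | 1/4, 3/4, 5/4 |
| 5 | 2, 4, 6 | 1/5 | 2/5, 4/5, 6/5 |
| 1/2 | 1/2, 3/2, 5/2 | 2/5 | 1/5, 3/5, 7/5 |

This gives the first row of Table 2. Each later row lists the labels whose sublabels all survive in the preceding row. The notation 113/2 stands for $(\frac12,\frac12,\frac32)$ in any order.

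| $n$ | Surviving labels, with $h^2$ in brackets | Rejected, since $h^2<0$ |
|---|---|---|
| 3 | 111, 112, 123 [2/3]; 111/2, 113/2, 135/2 [1/6]; 112/3 [2/27]; 113, 134, 111/3, 114/3, 113/4 [0] | 114, 115/2, 111/4, 115/4 |
| 4 | 1111 [5/8]; 1112 [1/2]; 1111/2 [1/8]; 1123, 1113/2, 1112/3 [0] | 1113, 1111/3, 1114/3 |
| 5 | 11111 [3/5]; 11112 [2/5]; 11111/2 [1/10] | 11113/2 |

*Table 2. Possible labels.*

Suppose $\nu\ge2$ points have the same ordered label. They lie on a sphere of radius $h$, so their pairwise sides sum to at most $\nu^2h^2$. By (C1), each such side is at least $\max\alpha_i$. Hence

$$\max_i\alpha_i\le\frac{2\nu}{\nu-1}\,h^2\le 4h^2. \tag{C5}$$

Now take a largest simplex, of size $n$. The all ones label cannot occur.

*Case 1: $n\ge5$.* By Table 2, every other point is a *center*, with all entries $\frac12$, or an opposite, with one entry 2 and the rest 1. Their values of $h^2$ are $1/(2n)$ and $2/n$. By (C5), no ordered label is repeated.

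Let $x$ and $y$ be opposites of $i$ and $j$. Their projections are at squared distance 1, so $m_{xy}\le1+8/n<3$. The triple $ixy$ requires $m_{xy}\in\{1,3,5\}$. Hence $m_{xy}=1$.

Let $o$ be a center and $x$ an opposite of $i$. Then

$$m_{ox}\le\frac{n-1}{2n}+\left(\sqrt{\frac2n}+\sqrt{\frac1{2n}}\right)^2=\frac{n+8}{2n}<\frac32.$$

For a vertex $l\ne i$, the triple $lox$ requires $m_{ox}\in\{\frac12,\frac32,\frac52\}$. Hence $m_{ox}=\frac12$. After doubling, (C3) shows that the pattern is a cross.

*Case 2: $n=4$.* Apart from 1111, there are 25 ordered labels. By (C5), the five of types 1112 and 1111/2 occur at most twice each, and the rest at most once. Thus $Q\le4+25+5=34$.

*Case 3: $n=3$.* Apart from 111, there are 38 ordered labels. By (C5), the four of types 112 and 111/2 occur at most three times each, and the rest at most once. Thus $Q\le3+38+8=49$.

*Case 4: $n=2$.* By part (a), we may assume that some triple is twisted. Choose one that contains the shortest side of any twisted triple. By (2), every neuron forms a twisted triple with one of its three sides. This includes its own three vertices.

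Fix one of these sides and scale it to 1. There are no equilateral triples, so (C2) leaves 15 ordered labels for the points twisted with it. For the same reason, (C1) shows that two points with the same label have a side of at least $2\max\alpha_i$.

By (C4), the inequality $2\max\alpha_i\le4h^2$ holds only for the labels $(1,2)$, $(2,1)$ and $(\frac12,\frac12)$, and then with equality. Each of these therefore occurs at most twice. Thus each side accounts for at most 18 points.

For the shortest side, only the eight labels with both entries at least 1 can occur. They account for at most 10 points. Hence $Q\le10+18+18=46$.

An exceptional pattern therefore has at most 49 neurons, which proves part (c).

### Finiteness

By part (a), an exceptional pattern contains a twisted triple $kpq$. Scale so that $m_{kp}=1$. One side of a twisted triple leaves finitely many choices for the other two. Two sides of any triple leave finitely many choices for the third.

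Every neuron $x$ is twisted with a side of $kpq$. Thus $m_{kx}$ lies in a finite set that does not depend on the pattern. Using the triples $kxy$, the same is true of every $m_{xy}$. By Table 1, it is then true of every twist. Since $Q\le49$, and since $m$ and $w$ determine the pattern up to retiming, there are finitely many equivalence classes. ∎
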